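\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Hh}{\mathrm{H}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Rep}{C_N^{\mathrm{Rep}}}

\begin{document}

\title{Polynomial Gap to Capacity with Gram--Schmidt OAMP\\ in Stable Coded Unitarily Invariant Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study coded transmission over a large unitarily invariant system (LUIS) with $N$ inputs, a fixed finite constellation and a bounded, convergent spectrum. Orthogonal approximate message passing (OAMP) is known to reach the replica prediction of the constrained capacity as $N\to\infty$, provided that its state evolution has a unique fixed point, that state evolution remains valid with a decoder in the loop, and that a curve-matching code exists. We replace these hypotheses by one scalar condition: the fixed points are stable and stay stable when any fraction of the symbols is cancelled. Under this condition, for every $\alpha>0$ and all large $N$, a scrambled layered polar code confined to a single channel use comes within $N^{-1/3+\alpha}$ of the true constrained capacity. Its block error probability is at most $\exp(-\frac16\log^2N)$. The receiver runs in polynomial time and uses a form of OAMP that orthogonalizes each estimate against all earlier ones. Under the same condition, the replica prediction is accurate to $N^{-1/2+\alpha}$, and the gap of OAMP falls to $N^{-1/2+\alpha}$ when codewords span arbitrarily many independent channel uses.
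\end{abstract}

\section{Introduction}

The subject of this paper is reliable communication over the linear channel
\begin{equation}\label{eq:sys}
\bm y=\bm A\bm x+\bm n,
\end{equation}
in which $\bm A\in\mathbb C^{M\times N}$ is known at the receiver, $\bm n$ is Gaussian noise, and $\bm x$ is a codeword whose symbols have law $P_X$ on a finite constellation. Multi-antenna links and randomly precoded systems take this form. The benchmark is the constrained capacity, which is the mutual information per symbol under independent and identically distributed (IID) inputs. We ask how closely a polynomial-time receiver can approach it at a given size $N$.

Approximate message passing (AMP) \cite{DMM} is an efficient detector for IID Gaussian $\bm A$, and a scalar recursion called state evolution (SE) describes its performance \cite{BM}. Orthogonal AMP (OAMP) \cite{MaPing}, also known as vector AMP, has an SE for all right-unitarily invariant matrices \cite{RSF,Tak}. With such a matrix, \eqref{eq:sys} is called a large unitarily invariant system (LUIS). The replica method predicts its constrained capacity \cite{TUK,TCVS}. The prediction has been proved for certain matrix products \cite{BMMK} and under a high-temperature condition \cite{LFSW}.

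Our starting point is the capacity optimality theorem of Liu, Liang and Ping \cite[Theorem 2]{LLP}, which extends an earlier result on AMP \cite{LLMP}. It states that OAMP attains the replica capacity in the limit $N\to\infty$ under three hypotheses:
\begin{itemize}
\item the un-coded SE has a unique fixed point;
\item SE holds when an a-posteriori probability decoder is placed inside the iteration;
\item there are codes whose transfer curves match that of the detector.
\end{itemize}
In \cite{LLP} the second hypothesis is supported by simulation, and the third is a conjecture for every non-Gaussian input. The theorem gives no speed of convergence and no bound on the cost of decoding.

The matching principle has since been carried to random multiplexing \cite{RM} and to multiple-access channels \cite{Yan}, again in the large-system limit. There are also finite-sample analyses of the iteration itself. Cademartori and Rush \cite{CR} prove concentration with constants that deteriorate rapidly with the iteration count. \c{C}akmak et al.\ \cite{Cak} treat coded inputs, for sufficiently regular denoisers and a fixed number of iterations. For Gaussian matrices, Li and Wei \cite{LW} control a growing number of AMP iterations. None of these works bounds the gap to capacity of a coded LUIS as a function of $N$.

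We prove such a bound for finite constellations and bounded spectra, under a stability condition on the scalar SE (Assumption \ref{as:stab}). For every $\alpha>0$ and all large $N$, the following statements hold.
\begin{itemize}
\item A code of total length $N$ with a polynomial-time OAMP receiver has gap at most $N^{-1/3+\alpha}$ and super-polynomially small block error probability (Theorem \ref{th:main}).
\item This gap is measured from the true constrained capacity, which lies within $N^{-1/2+\alpha}$ of the replica value (Theorem \ref{th:area}).
\item If codewords span arbitrarily many independent channel uses, the gap is at most $N^{-1/2+\alpha}$ (Corollary \ref{co:long}).
\end{itemize}
We assume nothing about coded SE, matched codes or the replica method. Assumption \ref{as:stab} is stronger than uniqueness of the fixed point, and we make no claim for systems that violate it. Section \ref{sec:model} lists families that satisfy it at every signal-to-noise ratio (SNR).

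There are two obstacles. First, a polynomially small gap requires about $\log N$ iterations, and an error bound that grows by a constant factor per iteration loses a power of $N$. We therefore orthogonalize each estimate against all earlier ones. For this form of OAMP, the leading error is propagated with the same factor as the SE step size, and the accumulated error is only $N^{o(1)}$. Second, decoders are discontinuous, so it does not suffice that the detector output is close to a Gaussian observation in Euclidean distance. We bound the likelihood ratio between the two, outside a rare event. Any code with a small enough error probability on the Gaussian channel can then be used as it is.

Several ingredients are borrowed. The relation between successive decoding and joint capacity is due to Guo and Verd\'u \cite{GV}, who obtained it for IID matrices by the replica method. Conditioning on a Haar matrix follows \cite{RSF,Tak,Lu}. Combining all past messages is the idea behind long-memory OAMP \cite{TakLM,LHK}. The component codes are those of Guruswami, Riazanov and Ye \cite{GRY}.

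\section{System Model and Preliminaries}\label{sec:model}

Let $\bm A=\bm U^\Hh\bm\Sigma\bm V$, where $\bm\Sigma$ is deterministic and $\bm V$ is Haar distributed and independent of the unitary matrix $\bm U$. Let $\bm n\sim\CN(\bm0,snr^{-1}\bm I)$. The code may depend on $\bm\Sigma$ and $snr$, but not on $\bm U$ or $\bm V$. Write
\[
\bm H=snr\,\bm A^\Hh\bm A=\bm V^\Hh\bm D\bm V,\qquad \bm D=\mathrm{diag}(d_1,\dots,d_N).
\]
The following hypotheses are in force throughout.
\begin{itemize}
\item $P_X$ is a fixed law on a finite set $\mathcal S\subset\mathbb C$, with mean zero and variance one.
\item The $d_i$ lie in a fixed interval $[0,\bar d]$. Their empirical law $\mu_N$ converges weakly to a law $\mu$ that is not concentrated at zero.
\end{itemize}
Logarithms are natural. The vector $\tilde{\bm y}=snr\,\bm A^\Hh\bm y$ is a sufficient statistic, and it can be represented as
\begin{equation}\label{eq:spec}
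\tilde{\bm y}=\bm V^\Hh\bm D^{1/2}\bm y',\qquad \bm y'=\bm D^{1/2}\bm V\bm x+\bm n',\qquad \bm n'\sim\CN(\bm0,\bm I).
\end{equation}
The \emph{constrained capacity} is $C_N=\frac1NI(\bm x;\bm y|\bm A)=\frac1NI(\bm x;\bm y'|\bm V)$, where $\bm x$ is IID with law $P_X$.

\subsection{Transfer Functions}

For the scalar channel $\sqrt\rho\,x+z$ with $z\sim\CN(0,1)$, let $I_X(\rho)$ be the mutual information and $\phi(\rho)$ the minimum mean squared error. Let $\Lambda$ and $\Lambda'$ be the posterior expectations of $|x-m|^2$ and $(x-m)^2$, where $m$ is the posterior mean. We use the standard identities $I_X'=\phi$ and $-\phi'=\E\{\Lambda^2+|\Lambda'|^2\}$ \cite{GSV,PP}. The transfer function of the non-linear estimator (NLE) is
\begin{equation}\label{eq:Phi}
\Phi(\rho)=\frac1{\phi(\rho)}-\rho,\qquad \Phi(0)=1,\qquad \Phi'=\frac{\mathrm{Var}\,\Lambda+\E|\Lambda'|^2}{\phi^2}.
\end{equation}
For $\rho>0$ we have $\Phi'(\rho)>0$. Indeed, $\Lambda$ is a positive continuous function of the observation that tends to zero along almost every ray, so it is not constant.

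For a law $\nu$ on $[0,\bar d]$, $s\in[0,1]$ and $\gamma\ge1$, let $\Gamma_{\nu,s}(\gamma)$ be the root $\rho\in[0,\bar d]$ of
\begin{equation}\label{eq:Gam}
\int\frac{d-\rho}{\rho+\gamma+s(d-\rho)}\,\nu(\mathrm dd)=0 .
\end{equation}
The denominator is at least one, and the $\rho$-derivative of the integrand is $-(\gamma+d)$ divided by the squared denominator. So the root exists and is unique. For bounded $\gamma$, the root and its derivatives in $(s,\gamma)$ are bounded and depend continuously on $\nu$. At $s=1$,
\[
\Gamma_{\nu,1}(\gamma)=\Big[\int(\gamma+d)^{-1}\nu(\mathrm dd)\Big]^{-1}-\gamma
\]
is the transfer function of the linear estimator (LE). It is non-decreasing by the Cauchy--Schwarz inequality. Put
\[
F_{\nu,s}=\Gamma_{\nu,s}\circ\Phi:\ [0,\bar d]\to[0,\bar d].
\]
The SE of OAMP iterates $F_{\nu,1}$. Section \ref{sec:area} shows that $F_{\nu,s}$ takes its place when only a fraction $s$ of the symbols is unknown.

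\subsection{The Stability Condition}

\begin{assumption}[Stability]\label{as:stab}
For every $s\in(0,1]$, every fixed point $\rho$ of $F_{\mu,s}$ satisfies $F_{\mu,s}'(\rho)<1$.
\end{assumption}

This condition can be read from the transfer chart of \cite{LLP}. The linear curve $\rho=\eta(v)$ of that chart solves $\int\frac{d-\rho}{1+v(d-\rho)}\mu(\mathrm dd)=0$. Hence the fixed points of $F_{\mu,s}$ are the solutions of $\rho=\eta(s\phi(\rho))$. Implicit differentiation at such a point gives
\[
1-F_{\mu,s}'=(1+\Gamma_{\mu,s}')(1-s|\phi'\eta'|),\qquad 1+\Gamma'_{\mu,s}>0 .
\]
Thus Assumption \ref{as:stab} says that $s|\phi'\eta'|<1$ wherever the scaled curve $s\phi$ meets $\eta^{-1}$.

The slope $|\eta'(v)|$ is the mean of $(d-\rho)^2$ under $\mu$ reweighted by $(1+v(d-\rho))^{-2}$. Since $\phi'$ is bounded, the assumption holds for every spectrum at sufficiently low SNR. It holds at \emph{every} SNR if
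\[
|\eta'|\le\beta\eta^2\quad\text{for some}\quad\beta<\beta_X:=\Big[\sup_{\rho}\rho^2|\phi'(\rho)|\Big]^{-1}.
\]
The inequality $|\eta'|\le\beta\eta^2$ holds in each of the following cases.
\begin{itemize}
\item $\mu$ is a Marchenko--Pastur law with load $N/M\to\beta$. Here $\eta(v)=\eta(0)/(1+\beta\eta(0)v)$.
\item $\mu$ has mass $1-1/\beta$ at zero and one other atom, as for orthogonal rows of equal norm. To see this, keep only the atom at zero in the normalization of the weights.
\item The support of $\mu$ lies in $[d_0,(1+\sqrt\beta)d_0]$ for some $d_0>0$.
\end{itemize}
Numerically, $\beta_X\approx1.475$ for QPSK and $\beta_X\approx0.983$ for 16-QAM \cite[Table I]{JGMS}.

We need a quantitative version of stability. Call a $C^1$ map $F$ of $[0,\bar d]$ into itself \emph{$\delta$-stable} if $F(0)\ge\delta$, and $F'(\rho)\le1-\delta$ whenever $|F(\rho)-\rho|\le\delta$. The function $F(\rho)-\rho$ then decreases strictly while its value is in $[-\delta,\delta]$. So $F$ has a unique fixed point $\rho^*$, and
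\begin{equation}\label{eq:near}
|F(\rho)-\rho|\le\delta\ \Longrightarrow\ F'\le1-\delta\text{ between $\rho$ and $\rho^*$, and }\ |\rho-\rho^*|\le|F(\rho)-\rho|/\delta .
\end{equation}

Under Assumption \ref{as:stab} there is a $\delta>0$ such that $F_{\mu_N,s}$ is $2\delta$-stable for all $s\in[0,1]$ and all large $N$. This follows from compactness: $F_{\nu,s}(\rho)$ and $F'_{\nu,s}(\rho)$ are jointly continuous in $(\nu,s,\rho)$, $F_{\mu,s}(0)>0$, and $F_{\mu,0}$ is constant. Let $\rho_s$ be the fixed point of $F_{\mu_N,s}$. By the implicit function theorem, $\rho_s$ is differentiable in $s$ with a derivative bounded uniformly in $N$.

The \emph{replica capacity}, in the form given in \cite[Theorem 1]{LLP}, is
\begin{equation}\label{eq:rep}
\Rep=I_X(\rho_1)+\log\phi(\rho_1)+\tfrac1N\log\det\big(\Phi(\rho_1)\bm I+\bm H\big).
\end{equation}

Below, $c$ and $C$ are positive constants that depend only on $P_X$, $\bar d$ and $\delta$. We write
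\[
B_N=\exp\big(C(\log\log N)^2\big)=N^{o(1)},
\]
where $C$ may be enlarged from one use to the next.

\section{OAMP with Full Gram--Schmidt Orthogonalization}\label{sec:oamp}

Let $\hat x(f,\lambda)$ be the mean of the law proportional to $P_X(x)\exp(2\,\mathrm{Re}(\bar fx)-\lambda|x|^2)$. The two local estimators are
\begin{align*}
\text{LE ($t$ odd):}\quad&\bm m_t=\big((1+\lambda_t)\bm I+\bm H\big)^{-1}(\tilde{\bm y}+\bm f_t),&v_t&=\tfrac1N\tr\big((1+\lambda_t)\bm I+\bm H\big)^{-1},\\
\text{NLE ($t$ even):}\quad&\bm m_t=\hat x(\bm f_t,\lambda_t)\ \text{entrywise},&v_t&=\phi(\lambda_t).
\end{align*}
Start from $\bm f_0=\bm f_1=\bm0$ and $\lambda_0=\lambda_1=0$, so that $\bm m_0=\bm0$ and $v_0=1$. Let $\bm P_t$ be the orthogonal projector onto $\mathcal W_t=\mathrm{span}(\bm m_1,\dots,\bm m_t)$, with $\bm P_0=\bm 0$. Step $t\ge1$ computes
\begin{subequations}\label{eq:alg}
\begin{align}
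a_t&=\big(v_t^{-1}-v_{t-1}^{-1}\big)^{1/2},&\bm e_t&=\frac{(\bm I-\bm P_{t-1})\bm m_t}{\|(\bm I-\bm P_{t-1})\bm m_t\|},\\
\bm g_t&=\sqrt{Nv_{t-1}/v_t}\;\bm e_t,&\bm o_t&=\bm g_t+a_t\bm m_{t-1},\\
\bm f_{t+1}&=\bm f_{t-1}+a_t\bm o_t,&\lambda_{t+1}&=\lambda_{t-1}+a_t^2 .
\end{align}
\end{subequations}
The vector $\bm o_t$ serves as a new observation of $\bm x$ at SNR $a_t^2$. Define
\[
\bar\theta_t=\sqrt{N(v_{t-1}-v_t)}=a_t\sqrt{Nv_{t-1}v_t}.
\]
If $\bm e_t$ is replaced by $(\bm m_t-\bm m_{t-1})/\bar\theta_t$, then \eqref{eq:alg} reduces to the usual OAMP rule $\bm f_{t+1}=\bm m_t/v_t-\bm f_t$. The only change is therefore that the new direction is orthogonalized and normalized exactly. All our results concern this form of OAMP.

We run steps $1,\dots,T$, where $T+1$ is the first index with $a_{T+1}^2<N^{-1/2}$. Put
\[
\hat\rho=\sum_{t\le T\text{ odd}}a_t^2,\qquad\hat\gamma=1+\sum_{t\le T\text{ even}}a_t^2 .
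\]
The \emph{output at SNR $\rho<\hat\rho$} is
\begin{equation}\label{eq:out}
\bm r=\hat\rho^{-1}\sum_{t\le T\text{ odd}}a_t\bm o_t+\big(\rho^{-1}-\hat\rho^{-1}\big)^{1/2}\bm\xi ,
\end{equation}
where the receiver draws $\bm\xi\sim\CN(\bm0,\bm I)$. If an operation is undefined, the algorithm aborts and returns $\bm r=\bm0$.

\begin{lemma}[Step Sizes]\label{le:step}
Let $F=F_{\mu_N,1}$ be $\delta$-stable with fixed point $\rho^*$. There is a constant $\kappa<1$ such that
\[
c\le v_t\le1,\qquad a_u\le C\kappa^{u-t}a_t\ \ (u\ge t),\qquad a_{t+1}\ge ca_t\ \ (t\text{ odd}),\qquad c\le a_1\le C .
\]
Moreover, $T\le C\log N$ and $|\hat\rho-\rho^*|+|\hat\gamma-\Phi(\rho^*)|\le CN^{-1/2}$.
\end{lemma}

\begin{IEEEproof}
By induction, $1+\lambda_t+\lambda_{t+1}=1/v_t$. Hence $1+\lambda_{t+1}=\Phi(\lambda_t)$ for even $t$, and $\lambda_{t+1}=\Gamma_{\mu_N,1}(1+\lambda_t)$ for odd $t$. Both maps are non-decreasing and Lipschitz on the ranges concerned. So $a_t$ is real, $a_{t+1}\le Ca_t$, and $\lambda_0,\lambda_2,\dots$ are the iterates of $F$, which increase to $\rho^*$. In particular $a_1^2=F(0)\in[\delta,\bar d]$ and $\phi(\bar d)\le v_t\le1$.

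At most $\bar d/\delta$ of the increments $a_t^2$ with $t$ odd exceed $\delta$. Once one of them is at most $\delta$, \eqref{eq:near} shows that each later one shrinks by the factor $1-\delta$. This proves the geometric bound, and the claims about $T$, $\hat\rho$ and $\hat\gamma$ follow from it.

Finally, for odd $t$ we have $a_{t+1}^2=\Phi(\lambda_{t+1})-\Phi(\lambda_{t-1})$. At least half of $[\lambda_{t-1},\lambda_{t+1}]$ lies in $[\delta/2,\bar d]$, where $\Phi'\ge c$.
\end{IEEEproof}

The next lemma is our main technical result. It takes the place of the coded SE hypothesis of \cite{LLP}.

\begin{lemma}[Gaussian Domination]\label{le:dom}
Let $F_{\mu_N,1}$ be $\delta$-stable, let $N\ge C$, and let $\bm x$ be IID with law $P_X$. Let $\bm r$ be the output at an SNR $0<\rho\le\hat\rho-1/N$. For every measurable function $\psi$ with values in $[0,1]$,
\begin{equation}\label{eq:dom}
\E\,\psi(\bm x,\bm r)\le e^{B_N}\,\E\,\psi(\bm x,\bm x+\rho^{-1/2}\bm z)+e^{-\frac12\log^2N},
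\end{equation}
where $\bm z\sim\CN(\bm0,\bm I)$ is independent of $\bm x$.
\end{lemma}

\begin{IEEEproof}
See Appendices \ref{ap:couple} and \ref{ap:dom}.
\end{IEEEproof}

No continuity is required of $\psi$, so it may be the error indicator of a decoder. The constants in Lemmas \ref{le:step} and \ref{le:dom} depend on the spectrum only through $\bar d$ and $\delta$.

\section{Area Properties and the Constrained Capacity of LUIS}\label{sec:area}

Suppose that $x_{j+1},\dots,x_N$ are known and have been subtracted from $\bm y$. What remains is \emph{sub-system $j$}, with input $\bm x^{(j)}=(x_1,\dots,x_j)$ and the first $j$ columns of $\bm A$. Let $\bm r^{(j)}$ be the output of the algorithm of Section \ref{sec:oamp}, run in dimension $j$ on this sub-system, at the deterministic SNR
\[
\rho^{(j)}=\rho_{j/N}-j^{-1/2}\log N .
\]
We abort the run if it needs more than the $C\log j$ steps of Lemma \ref{le:step}.

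\begin{lemma}[Sub-Systems]\label{le:sub}
Suppose that Assumption \ref{as:stab} holds, that $N$ is large and that $\bm x$ is IID with law $P_X$. For $\sqrt N\le j\le N$ and every measurable $\psi$ with values in $[0,1]$,
\[
\E\,\psi(\bm x^{(j)},\bm r^{(j)})\le e^{B_N}\,\E\,\psi\big(\bm x^{(j)},\bm x^{(j)}+\bm z/\sqrt{\rho^{(j)}}\big)+2e^{-\frac12\log^2j}.
\]
\end{lemma}

\begin{IEEEproof}
See Appendix \ref{ap:sub}.
\end{IEEEproof}

The identity in the next theorem is the LUIS counterpart of the load integral in \cite{GV}. The inequality connects it to the true capacity at finite $N$.

\begin{theorem}[Area and Capacity]\label{th:area}
Suppose that Assumption \ref{as:stab} holds. For every $\alpha>0$ and all large $N$,
\begin{equation}\label{eq:area}
\Rep=\int_0^1I_X(\rho_s)\,\mathrm ds\qquad\text{and}\qquad|C_N-\Rep|\le N^{-1/2+\alpha}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Define
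\[
\Psi(s,\rho,v)=sI_X(\rho)+\int\log\big(1+v(d-\rho)\big)\mu_N(\mathrm dd).
\]
At $(\rho,v)=(\rho_s,s\phi(\rho_s))$, equation \eqref{eq:Gam} says that $\partial_v\Psi=0$. This implies $\int(1+v(d-\rho))^{-1}\mathrm d\mu_N=1$, and hence $\partial_\rho\Psi=s\phi(\rho)-v=0$. Along this curve, therefore, $\mathrm d\Psi/\mathrm ds=I_X(\rho_s)$. The value of $\Psi$ is $0$ at $s=0$ and $\Rep$ at $s=1$, which proves the identity.

Appendix \ref{ap:conv} proves $C_N\le\Rep+B_NN^{-1/2}$. For the lower bound, the chain rule and data processing give
\[
NC_N\ge\sum_{j\ge\sqrt N}I(x_j;r_j^{(j)}).
\]
Let $P(x|r)$ be the posterior on the Gaussian channel of SNR $\rho^{(j)}$, and put
\[
\iota(x,r)=\log\Big[\Big(1-\frac1N\Big)\frac{P(x|r)}{P_X(x)}+\frac1N\Big].
\]
Then $|\iota|\le\log N$. Since $P_X(x)e^{\iota(x,r)}$ is a probability distribution in $x$, we have $I(x_j;r^{(j)}_j)\ge\E\,\iota(x_j,r_j^{(j)})$. The coordinates of a sub-system are exchangeable, so the right side is the expectation of the average of $\iota$ over all $j$ coordinates.

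On the Gaussian channel this average has mean at least $I_X(\rho^{(j)})-2/N$. By Hoeffding's inequality, it falls more than $j^{-1/2}N^{\alpha/2}$ below its mean with probability at most $\exp(-N^\alpha/(2\log^2N))$. By Lemma \ref{le:sub}, the same event has probability at most $1/N^2$ for $\bm r^{(j)}$. Summing over $j$, and using that $I_X(\rho_s)$ is bounded and Lipschitz in $s$, we obtain
\begin{equation}\label{eq:sum}
\frac1N\sum_{j\ge\sqrt N}I(x_j;r_j^{(j)})\ge\Rep-CN^{-1/2+\alpha/2}.
\end{equation}
This completes the proof.
\end{IEEEproof}

\section{Achievable Rates of OAMP in Coded LUIS}

\subsection{Layered Coding Principle}

We do not shape the transfer curve of one long code. Instead we divide the $N$ positions into layers and design each layer for the SNR that it sees when its turn comes. The component codes are polar codes for binary-input memoryless symmetric (BMS) channels.

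\begin{lemma}[Guruswami, Riazanov and Ye \cite{GRY}]\label{le:gry}
For every $\alpha'\in(0,1/36)$ there are integers $\ell\ge2$ and $L_0$ with the following property. For every power $L\ge L_0$ of $\ell$ and every BMS channel $W$ of capacity $I(W)$ bits, there is a binary linear code of length $L$ and rate at least $I(W)-L^{-1/2+18\alpha'}$ bits. Its block error probability on $W$ is at most $\exp(-L^{\alpha'})$, and it is encoded and decoded in $O_{\alpha'}(L\log L)$ operations.
\end{lemma}

Fix $\alpha\in(0,1/3)$ and take $\alpha'=\alpha/18$. Let $L$ be the largest power of $\ell$ not exceeding $N^{2/3}$. For $k=1,\dots,\lfloor N/L\rfloor$, layer $k$ consists of the positions $(k-1)L+1,\dots,kL$. The fewer than $L$ remaining positions carry IID symbols known to the receiver.

\emph{Encoder.} Within a layer we use multilevel coding \cite{IH} with Gallager's mapping \cite{Gal} and random scrambling \cite{HSMP}. Divide $[0,1)$ into $|\mathcal S|$ intervals of lengths $P_X(x)$. The symbol $x_i$ is the label of the interval that contains a number $u_i$. For $l\le b=\lceil\log_2N\rceil$, the $l$th binary digit of $u_i$ is a code bit plus a uniform scrambling bit, modulo two. The later digits are uniform. The scrambling bits and the later digits are shared with the receiver. For every message, $\bm x$ is then exactly IID with law $P_X$.

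Consider the Gaussian channel of SNR $\rho^{(kL)}$. Let $W_{k,l}$ be the channel whose input is the code bit of level $l$, and whose output consists of the Gaussian observation, the scrambling bit and the first $l-1$ digits. It is BMS, because flipping the scrambling bit exchanges the two inputs. The first $b$ digits determine the symbol except with probability $|\mathcal S|/N$. By the chain rule, the capacities of $W_{k,1},\dots,W_{k,b}$ therefore sum to at least $I_X(\rho^{(kL)})-C/N$ nats. Rounding the posterior probabilities symmetrically to precision $N^{-2}$ makes the output alphabets finite, at a cost of at most $1/N$ per level. Level $l$ of layer $k$ uses the code of Lemma \ref{le:gry} for the rounded channel.

\emph{Receiver.} For $k=\lfloor N/L\rfloor,\dots,1$, the receiver subtracts the symbols it already knows and computes $\bm r^{(kL)}$ by OAMP. It then decodes the levels of layer $k$ in order from the last $L$ entries of $\bm r^{(kL)}$.

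\subsection{Achievable Rate and Gap to Capacity}

\begin{theorem}[Finite-Length Capacity Optimality]\label{th:main}
Consider the LUIS of Section \ref{sec:model} and suppose that Assumption \ref{as:stab} holds. For every $\alpha\in(0,1/3)$ and all large $N$, the scheme above, which uses \eqref{eq:sys} once, has rate
\begin{equation}
R\ \ge\ \max\{C_N,\Rep\}-N^{-1/3+\alpha}.
\end{equation}
For every message, its block error probability is at most $\exp(-\frac16\log^2N)$. The receiver performs $O(N^{1/3}\log N)$ OAMP steps in total, and encoding and decoding the component codes take $O(N\log^2N)$ operations.
\end{theorem}

The probability is over the matrix, the noise and the randomness of the scheme. We count exact arithmetic operations and evaluations of scalar functions. Once $\bm H$ and $\tilde{\bm y}$ are formed, an OAMP step costs $O(N^3)$, so the receiver runs in polynomial time.

\begin{IEEEproof}
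\emph{Rate.} Since $I_X$ is $1$-Lipschitz, layer $k$ carries at least
\[
I_X(\rho_{kL/N})-CL^{-1/2+\alpha}\log N
\]
nats per symbol. The sum over the layers is a Riemann sum of mesh $L/N$ for the Lipschitz integrand in \eqref{eq:area}. Using $N^{2/3}/\ell<L\le N^{2/3}$, we get
\[
R\ge\Rep-CL/N-CL^{-1/2+\alpha}\log N=\Rep-O(N^{-1/3+2\alpha/3}\log N).
\]
Theorem \ref{th:area} now gives the stated bound.

\emph{Error probability.} Fix the message. If the receiver errs, then some layer $k$ is decoded wrongly from the vector $\bm r^{(j)}$, $j=kL$, that results from subtracting the correct symbols. This vector depends on the shared randomness only through $\bm x^{(j)}$. Let $\psi(\bm x^{(j)},\bm r)$ be the probability, over the shared randomness conditioned on $\bm x^{(j)}$, that the decoder of layer $k$ fails on the input $\bm r$.

On the Gaussian channel, each level sees exactly the memoryless channel for which it was designed, provided that it is given the correct lower digits. Hence $\psi$ has mean at most $b\exp(-L^{\alpha/18})$ there. By Lemma \ref{le:sub} and a union bound, the block error probability is at most
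\[
\frac NL\Big(b\,e^{B_N-L^{\alpha/18}}+2e^{-\frac12\log^2L}\Big).
\]
We have $B_N=N^{o(1)}$ and $\frac12\log^2L=(\frac29+o(1))\log^2N$. So this bound is below $\exp(-\frac16\log^2N)$ for large $N$.

\emph{Complexity.} There are $O(N^{1/3})$ layers. Each needs $O(\log N)$ OAMP steps and $b$ component codes of length $L$.
\end{IEEEproof}

The shared randomness can be fixed to a good realization. This gives a deterministic code on $\mathcal S^N$ with the same bound on the average error probability.

For uniform phase-shift keying, $C_N$ is the largest mutual information per symbol over \emph{all} input laws on $\mathcal S^N$. The reason is that $I(\bm x;\bm y|\bm A)$ is concave in the input law and is unchanged by coordinatewise rotations of the constellation. By Fano's inequality, Theorem \ref{th:main} then also bounds the distance from the best code on $\mathcal S^N$ with the same error probability, up to $O(1/N)$.

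The exponent $1/3$ balances two losses. Holding the SNR fixed during a layer costs about $L/N$, and the finite length of a layer costs about $L^{-1/2}$. If coding across channel uses is allowed, as in the simulations of \cite{LLP}, a layer can consist of a single position.

\begin{corollary}[Long Codewords]\label{co:long}
Suppose that Assumption \ref{as:stab} holds, and let $\alpha>0$ and $N$ be large. If codewords may span arbitrarily many independent uses of \eqref{eq:sys}, then OAMP with successive single-stream decoding achieves the rate $C_N-N^{-1/2+\alpha}$.
\end{corollary}

\begin{IEEEproof}
Give position $j$ its own IID random codebook across the channel uses, and decode in the order $j=N,N-1,\dots$. After correct cancellation, stream $j$ sees the memoryless channel from $x_j$ to $r_j^{(j)}$. Every rate below $I(x_j;r_j^{(j)})$ is achievable on it. Now apply \eqref{eq:sum} and the bound $C_N\le\Rep+B_NN^{-1/2}$.
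\end{IEEEproof}

\section{Conclusion}

For a finite constellation and a bounded spectrum that satisfy Assumption \ref{as:stab}, OAMP with full orthogonalization and layered polar codes comes within $N^{-1/3+\alpha}$ of the true constrained capacity, in one channel use and in polynomial time. The constants, particularly those of the component codes, are large, so this is a scaling law and not yet a practical design. We do not know whether the exponent $1/3$ is optimal for polynomial-time receivers, or whether the same gap is attainable without full orthogonalization.

\appendices

\section{Coupling with an Ideal Gaussian Model}\label{ap:couple}

Assume the hypotheses of Lemma \ref{le:dom}. The letter $K$ denotes a power of $\log N$. Its exponent may change from line to line but never depends on $t$. We write $\langle\bm a,\bm b\rangle=\bm a^\Hh\bm b$, and $\circ$ denotes the entrywise product.

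The observation $\bm o_t$ goes to the NLE for odd $t$ and to the LE for even $t$. When discussing step $t$, we write all vectors in the coordinates of that side: unchanged for the NLE, and multiplied by $\bm V$ for the LE. Both estimators then act entrywise. The signal is denoted by $\bm h$, so $\bm h=\bm x$ or $\bm h=\bm V\bm x$. The numbers
\[
\theta_t=\langle\bm h,\bm e_t\rangle,\qquad\epsilon_t=\theta_t-\bar\theta_t
\]
do not depend on the choice of coordinates.

\subsection{Conditioning}

Write $\bm V\bm x=\|\bm x\|\bm z_0/\|\bm z_0\|$, where $\bm z_0\sim\CN(\bm0,\bm I)$ is independent of $(\bm x,\bm n')$. Let $\mathcal F_t$ be generated by $\bm x,\bm n',\bm z_0$, by $\bm e_1,\dots,\bm e_t$ in both coordinate systems, and by the vectors $\bm z_1,\dots,\bm z_t$ defined next.

Given $\mathcal F_{t-1}$, the matrix $\bm V$ is known on $\mathcal W_{t-1}+\mathrm{span}(\bm x)$ and is Haar distributed between the orthogonal complements. The vector $\bm e_t$ is known in the coordinates of the side that produced it, so $\theta_t$ is known. Put $\bm h^\perp=(\bm I-\bm P_{t-1})\bm h$. In the coordinates of the other side,
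\begin{equation}\label{eq:haar}
\bm g_t=\beta_t\bm h^\perp+\tau_t\sqrt N\,\bm\omega_t,\qquad
\beta_t=\sqrt{\frac{Nv_{t-1}}{v_t}}\frac{\theta_t}{\|\bm h^\perp\|^2},\qquad
\tau_t^2=\frac{v_{t-1}}{v_t}\Big(1-\frac{|\theta_t|^2}{\|\bm h^\perp\|^2}\Big),
\end{equation}
where $\bm\omega_t$ is conditionally uniform on the unit sphere of $(\mathcal W_{t-1}+\mathrm{span}(\bm h))^\perp$.

Using auxiliary randomness, realize $\bm\omega_t$ as the normalized projection of a vector $\bm z_t\sim\CN(\bm0,\bm I)$ independent of $\mathcal F_{t-1}$. If the construction degenerates, choose the remaining $\bm z_t$ independently. Our aim is to bound
\[
\bm\Delta_t=\bm o_t-a_t\bm h-\bm z_t .
\]

\subsection{The Ideal Model}

In the ideal model, $\bm V\bm x$ is replaced by $\bm z_0$, also inside $\bm y'$, and $\bm o_t$ is replaced by $a_t\bm h+\bm z_t$. The vectors $\bm f_t$, $\bm m_t$ and $\bm g_t=\bm o_t-a_t\bm m_{t-1}$ are computed from these data by the same formulas. The two sides are then independent, each has independent coordinates, and $\bm m_t$ is an exact posterior mean with average error $v_t$. Let $\E^*$ denote expectation in this model.

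In both models define
\[
\bm b_t=\bm h-\bm m_{t-1}-a_tv_t\bm g_t,\qquad
\bm p_t=\frac{\bm m_{t+1}-\bm m_{t-1}}{a_t}-v_t\bm g_t,\qquad q_t=\frac{\bar\theta_{t+1}}{a_t}.
\]
For $t<T$, the stopping rule gives $q_t\ge cN^{1/4}$.

In the ideal model, each of $\bm h-\bm m_{t-1}$, $\bm g_t$, $\bm b_t$ and $\bm p_t$ has conditional mean zero given the earlier observations of its side. Also
\[
\E^*\|\bm g_t\|^2=Nv_{t-1}/v_t,\qquad
\E^*\langle\bm g_t,\bm h-\bm m_{t-1}\rangle=\E^*\langle\bm g_t,\bm m_{t+1}-\bm m_{t-1}\rangle=Na_tv_{t-1},
\]
and $\E^*\|\bm b_t\|^2=Nv_t$. The vector $\bm b_t-a_t\bm p_t=\bm h-\bm m_{t+1}$ is uncorrelated with $\bm p_t$. It follows that
\begin{equation}\label{eq:ideal}
\E^*\langle\bm g_t,\bm b_t\rangle=\E^*\langle\bm g_t,\bm p_t\rangle=0,\qquad
\E^*\|\bm p_t\|^2=q_t^2,\qquad\E^*\langle\bm b_t,\bm p_t\rangle=a_tq_t^2 .
\end{equation}
On the LE side we also have $\E^*\|\bm m_1\|^2=\E^*\langle\bm h,\bm m_1\rangle=\bar\theta_1^2\ge cN$.

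In both models there is an expansion
\begin{equation}\label{eq:taylor}
\bm p_t=\bm J\circ\bm g_t+\bm J'\circ\bar{\bm g}_t+a_t\bm R,
\end{equation}
to which we attach deterministic weights $w_i\in[0,1]$.
\begin{itemize}
\item On the LE side, direct calculation gives $J_i=(1+\lambda_{t+1}+d_i)^{-1}-v_t$ and $\bm J'=\bm R=\bm0$. We set $w_i=|J_i|$.
\item On the NLE side, $J_i=\Lambda_i-v_t$ and $J_i'=\Lambda_i'$, with the posterior moments evaluated at $(f_{t-1,i},\lambda_{t-1})$. This is Taylor's formula for $a\mapsto\hat x(f+ag+a^2\hat x(f,\lambda),\lambda+a^2)$. The derivatives of $\hat x$ are cumulants of bounded variables and so are bounded. Hence $R_i$ is a function of $(f_{t-1,i},g_{t,i})$ whose value and gradient are at most $C(1+|g_{t,i}|)^2$. We set $w_i=1$.
\end{itemize}
In both cases $|J_i|+|J_i'|\le Cw_i$ and $c\|\bm w\|\le q_t\le C\|\bm w\|$. For the LE, the last claim follows from \eqref{eq:ideal} and $1\le\E^*|g_{t,i}|^2\le C$. For the NLE, it follows from $ca_t\le a_{t+1}\le Ca_t$.

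\subsection{The Good Event}

The \emph{data} of a coordinate are its entries in $\bm h$, $\bm y'$ and the observations. Call $\sum_iw_i\psi_i$ an \emph{admissible sum} if
\begin{itemize}
\item the weights $w_i\in[0,1]$ are deterministic and $\|\bm w\|\ge cN^{1/4}$;
\item $\psi_i$ is a function of the data of coordinate $i$, with value and gradient bounded by $K(1+|\text{data}|)^4$.
\end{itemize}
We will use $O(T^2)$ such sums, all fixed in advance. A sum that involves $\bm p_t$, $\bm J$ or $\bm J'$ can be given the weights of \eqref{eq:taylor}, and any of the sums can be given unit weights.

Let $\mathcal G$ be the event on which the following hold.
\begin{enumerate}
\item All entries of $\bm n',\bm z_0,\dots,\bm z_T$ have modulus at most $\log N$. The norms of $\bm x$ and of each $\bm z_t$ are within $K$ of $\sqrt N$. For $t\ge1$, the projection of $\bm z_t$ onto $\mathcal W_{t-1}+\mathrm{span}(\bm h)$ has norm at most $K$.
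\item Each of the admissible sums, evaluated in the ideal model, is within $K\|\bm w\|$ of its mean.
\item In the actual model, for every $t$,
\[
|\langle\bm h-\bm m_{t-1},\bm J\circ\bm z_t+\bm J'\circ\bar{\bm z}_t\rangle|\le K\|\bm w\circ(\bm h-\bm m_{t-1})\|.
\]
\end{enumerate}
Items 1 and 3 follow from Hoeffding's inequality for $\|\bm x\|^2$ and from Gaussian tail bounds, applied conditionally on $\mathcal F_{t-1}$. Item 2 follows from Hoeffding's inequality after the Gaussian entries are truncated at $\log N$, which changes the means negligibly. A union bound gives $\Pr(\mathcal G^c)\le e^{-\frac12\log^2N}$. On $\mathcal G$,
\[
\|\bm V\bm x-\bm z_0\|\le K,\qquad\|\sqrt N\bm\omega_t-\bm z_t\|\le K .
\]

Suppose that $\mathcal G$ occurs and that the actual data entering an admissible sum are within Euclidean distance $KE$ of the ideal data, where $1\le E\le N^{1/20}$. Let $\delta_i$ be the distance in coordinate $i$. The actual and ideal sums differ by at most $K\sum_iw_i(\delta_i+\delta_i^5)\le K(E\|\bm w\|+E^5)$. Therefore
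\begin{equation}\label{eq:transfer}
\text{actual sum}=\text{ideal mean}+O(KE\|\bm w\|).
\end{equation}

\subsection{One Step}

Work on $\mathcal G$ and put
\[
E_t=1+\sum_{u\le t}|\epsilon_u|+\sum_{u<t}\|\bm\Delta_u\| .
\]
Applying \eqref{eq:transfer} to $\|\bm m_1\|^2$ and $\langle\bm h,\bm m_1\rangle$ shows that $\bm e_1$ is defined and $|\epsilon_1|\le K$.

Suppose now that $\bm e_1,\dots,\bm e_t$ are defined, where $t\le T$, and that $E_t\le N^{1/20}$. We show that
\begin{equation}\label{eq:rec1}
\|\bm\Delta_t\|\le C|\epsilon_t|+K(1+a_tE_t).
\end{equation}
If $t<T$, we also show that $\bm e_{t+1}$ is defined and
\begin{equation}\label{eq:rec2}
|\epsilon_{t+1}|\le\frac{\bar\theta_{t+1}}{\bar\theta_t}|\epsilon_t|+K(1+a_tE_t).
\end{equation}
We drop the index $t$ from $a,q,E,\bm g,\bm b,\bm p$ and write $\bm m=\bm m_{t-1}$.

\emph{Projections.} The space $\mathcal W_{t-1}$ is spanned by the vectors $\bm g_u$ and $\bm p_u$ with $u=t-2,t-4,\dots\ge1$, together with $\bm m_1$ on the LE side. Divide each of them by its ideal root-mean-square norm. These vectors are orthonormal in ideal mean. By \eqref{eq:transfer}, their actual Gram matrix is within $KEN^{-1/4}$ of the identity entrywise, and hence within $1/2$ in operator norm. Again by \eqref{eq:transfer}, each has inner product $O(KE)$ with $\bm h-\bm m$. Since $\bm m\in\mathcal W_{t-1}$, we obtain
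\begin{equation}\label{eq:proj}
\|\bm h^\perp-(\bm h-\bm m)\|=\|\bm P_{t-1}(\bm h-\bm m)\|\le KE,\qquad\|\bm h^\perp\|^2=Nv_{t-1}+O(KE\sqrt N).
\end{equation}

\emph{The new observation.} Let $\chi=\epsilon_t/\bar\theta_t$. Then $|\chi|\le1$, because $\bar\theta_t\ge cN^{1/4}$, and $a|\chi|\le C|\epsilon_t|/\sqrt N$. Insert \eqref{eq:proj} into \eqref{eq:haar} and use $1-a^2v_t=v_t/v_{t-1}$. This gives
\begin{equation}\label{eq:beta}
\beta_t=a(1+\chi)+O(aKE/\sqrt N),\qquad\tau_t=1+O(aKE/\sqrt N).
\end{equation}
Consequently
\begin{equation}\label{eq:g}
\bm g=a(1+\chi)(\bm h-\bm m)+\bm z_t+\bm\Delta',\qquad\|\bm\Delta'\|\le K(1+aE).
\end{equation}
Since $\bm\Delta_t=a\chi(\bm h-\bm m)+\bm\Delta'$, inequality \eqref{eq:rec1} follows. In particular $\|\bm\Delta_t\|\le KE$, so \eqref{eq:transfer} now applies also to sums that involve $\bm o_t$.

\emph{The next direction.} Let $t<T$. Adjoining $\bm g$ to the spanning set above gives a spanning set of $\mathcal W_t$. The same argument, with \eqref{eq:ideal}, yields $\|\bm P_t\bm b\|,\|\bm P_t\bm p\|\le KE$. Since $\bm m,\bm g\in\mathcal W_t$, we have
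\[
(\bm I-\bm P_t)\bm m_{t+1}=a(\bm I-\bm P_t)\bm p,\qquad(\bm I-\bm P_t)\bm h=(\bm I-\bm P_t)\bm b .
\]
By \eqref{eq:transfer}, $\|\bm p\|^2=q^2+O(KEq)$ and $\langle\bm g,\bm p\rangle=O(KEq)$. As $E^2\le q$, the vector $\bm e_{t+1}$ is defined and
\begin{equation}\label{eq:theta}
\theta_{t+1}=\frac{\langle\bm b,\bm p\rangle-\langle\bm P_t\bm b,\bm P_t\bm p\rangle}{(\|\bm p\|^2-\|\bm P_t\bm p\|^2)^{1/2}}
=\frac{\langle\bm h-\bm m,\bm p\rangle+O(K(1+aE)q)}{q+O(KE)} .
\end{equation}

For $\langle\bm h-\bm m,\bm p\rangle$, a direct use of \eqref{eq:transfer} would lose the factor $a$. We substitute \eqref{eq:taylor} and \eqref{eq:g} instead. The ideal entries of $\bm h-\bm m$ are at most $K$, so
\[
\|\bm w\circ(\bm h-\bm m)\|\le K(\|\bm w\|+E)\le Kq .
\]
The terms containing $\bm z_t$ are thus $O(Kq)$ by item 3. The terms containing $\bm\Delta'$ are $O(K(1+aE)q)$ by the Cauchy--Schwarz inequality. Every remaining term has a factor $a$, and we apply \eqref{eq:transfer} to it. The result is
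\begin{equation}\label{eq:main}
\langle\bm h-\bm m,\bm p\rangle=a(1+\chi)S+a(1+\bar\chi)S'+aS''+O(K(1+aE)q),
\end{equation}
where
\[
S=\E^*\sum_iJ_i|h_i-m_i|^2,\qquad S'=\E^*\sum_iJ_i'\,\overline{(h_i-m_i)}^{\,2},\qquad S''=\E^*\langle\bm h-\bm m,\bm R\rangle .
\]
The same expansion in the ideal model, compared with \eqref{eq:ideal}, gives $S+S'+S''=q^2$.

On the LE side, $S'=S''=0$ and $S=q^2$. On the NLE side,
\[
S=N(\E^*\Lambda^2-v_tv_{t-1})\ge0,\qquad S'=N\,\E^*|\Lambda'|^2\ge0 .
\]
Furthermore $S''=O(aN)=O(aq^2)$ on that side. Indeed, replacing the argument $\bm g=\bm z_t+a(\bm h-\bm m)$ of $\bm R$ by $\bm z_t$ changes $S''$ by $O(aN)$. After this replacement the expectation vanishes, because $\bm h-\bm m$ has mean zero given $(\bm f_{t-1},\bm z_t)$.

On both sides, therefore, $|\chi S+\bar\chi S'|\le|\chi|q^2(1+Ca)$. Insert \eqref{eq:main} into \eqref{eq:theta} and recall that $aq=\bar\theta_{t+1}$. We get
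\[
|\epsilon_{t+1}|\le|\chi|\,\bar\theta_{t+1}(1+Ca)+K(1+aE).
\]
Since $|\chi|\bar\theta_{t+1}\le C|\epsilon_t|\le CE$, this proves \eqref{eq:rec2}.

\subsection{Summing the Errors}

By Lemma \ref{le:step}, $\bar\theta_u/\bar\theta_t\le C$ for $u\ge t$, and $T\le C\log N$. The factors in \eqref{eq:rec2} telescope, so
\[
|\epsilon_{t+1}|\le K\Big(1+\sum_{u\le t}a_uE_u\Big).
\]
By \eqref{eq:rec1}, the same bound holds for $E_{t+1}$ with a larger $K$. The discrete Gronwall inequality now gives
\[
E_{t+1}\le K\prod_{u\ge1}(1+Ka_u)\le B_N .
\]
For the last step, use $a_u\le C\kappa^u$. Only $O(\log K)$ factors have $CK\kappa^u>1$, and the product of the others is bounded.

Since $B_N<N^{1/20}$ for large $N$, the induction continues up to $t=T$. We conclude that on $\mathcal G$ the algorithm does not abort, and
\begin{equation}\label{eq:final}
E_t\le B_N,\qquad\|\bm\Delta_t\|\le B_N\qquad(t\le T).
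\end{equation}

\section{Proof of Lemma \ref{le:dom}}\label{ap:dom}

\begin{lemma}\label{le:sphere}
Let $\mathcal W\subset\mathbb C^N$ be a subspace of dimension $k\le C\log N$, and let $\bm\zeta\in\mathcal W$. Let $\bm\omega$ be uniform on the unit sphere of $\mathcal W^\perp$, and let $\bm\xi\sim\CN(\bm0,\bm I)$ be independent of it. Suppose that $\|\bm\zeta\|\le B$ and $\sqrt N|\tau-1|\le B$, where $1\le B\le N^{1/4}$. Then, for $\varsigma\ge N^{-2}$, the density of $\bm\zeta+\tau\sqrt N\bm\omega+\varsigma\bm\xi$ is at most $e^{KB^2}$ times that of $\CN(\bm0,(1+\varsigma^2)\bm I)$.
\end{lemma}

\begin{IEEEproof}
Let $\bm\upsilon=\bm\zeta'+u\bm\omega$. Here $\bm\zeta'$ is uniform in the ball of radius $N^{-2}$ in $\mathcal W$, $u$ is uniform on $[-N^{-2},N^{-2}]$, and both are independent of everything else.

A standard Gaussian vector splits into three independent parts: its component in $\mathcal W$, the length of its component in $\mathcal W^\perp$, and a uniform direction in $\mathcal W^\perp$. The first part has density at least $\pi^{-k}e^{-4B^2}$ within distance one of $\bm\zeta$. The second has density $2r^{2(N-k)-1}e^{-r^2}/(N-k-1)!$. By Stirling's formula, this is at least $e^{-CB^2}$ within distance one of $\tau\sqrt N$. The uniform densities of $\bm\zeta'$ and $u$ are at most $e^K$. Hence the law of $\bm\zeta+\tau\sqrt N\bm\omega+\bm\upsilon$ is at most $e^{KB^2}\CN(\bm0,\bm I)$. This inequality is preserved when $\varsigma\bm\xi$ is added on both sides.

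It remains to remove $\bm\upsilon$. Given $\bm\omega$, it has mean zero and $\|\bm\upsilon\|^2\le2\varsigma^2$. By Jensen's inequality, for every $\bm a$,
\[
\E\big\{e^{-\|\bm a-\bm\upsilon\|^2/\varsigma^2}\,\big|\,\bm\omega\big\}\ge e^{-2}e^{-\|\bm a\|^2/\varsigma^2}.
\]
So removing $\bm\upsilon$ increases the density by a factor of at most $e^2$.
\end{IEEEproof}

Put $\varsigma^2=\hat\rho/\rho-1\ge1/(N\bar d)$. The output \eqref{eq:out} can be generated as
\[
\bm r=\hat\rho^{-1}\sum_{t\le T\text{ odd}}a_t\bm o_t',\qquad\bm o_t'=\bm o_t+\varsigma\bm\xi_t,
\]
with independent standard Gaussian vectors $\bm\xi_t$. For odd $t$, \eqref{eq:haar} gives
\[
\bm o_t'-a_t\bm x=\bm\zeta_t+\tau_t\sqrt N\bm\omega_t+\varsigma\bm\xi_t,\qquad
\bm\zeta_t=\beta_t\bm h^\perp-a_t(\bm x-\bm m_{t-1})\in\mathcal W_{t-1}+\mathrm{span}(\bm x).
\]
Let $\mathcal A_t$ be the event that these quantities are defined and that $\|\bm\zeta_t\|$ and $\sqrt N|\tau_t-1|$ are at most $B_N$. This event belongs to $\mathcal F_{t-1}$. By \eqref{eq:proj}, \eqref{eq:beta} and \eqref{eq:final}, it contains $\mathcal G$.

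On $\mathcal A_t$, Lemma \ref{le:sphere} bounds the conditional law of $\bm o_t'$, given $\mathcal F_{t-1}$ and the earlier $\bm\xi_u$, by $e^{KB_N^2}\CN(a_t\bm x,(1+\varsigma^2)\bm I)$. Apply this bound from the last odd step back to the first. Under the product of these Gaussian laws, $\bm r-\bm x$ is $\CN(\bm0,\rho^{-1}\bm I)$ and independent of $\bm x$. Hence
\[
\E\Big\{\psi(\bm x,\bm r)\prod_{t\text{ odd}}1_{\mathcal A_t}\Big\}\le e^{TKB_N^2}\,\E\,\psi(\bm x,\bm x+\rho^{-1/2}\bm z).
\]
Adding $\Pr(\mathcal G^c)$ and enlarging the constant in $B_N$ proves \eqref{eq:dom}.

\section{Proof of Lemma \ref{le:sub}}\label{ap:sub}

Let $s=j/N$, and let $\bm Q$ consist of the first $j$ columns of $\bm V$. The matrix $\bm H_j=\bm Q^\Hh\bm D\bm Q$ of the sub-system is invariant in law under unitary conjugation. Conditioned on its empirical spectral law $\nu$, the sub-system is therefore a LUIS of dimension $j$. We compare $\Gamma_{\nu,1}$ with $\Gamma_{\mu_N,s}$. This is a quantitative form of the free compression rule \cite{NS}.

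Fix $\gamma\in[1,\Phi(\bar d)]$ and put
\[
\bm G=\bm Q(\gamma\bm I+\bm H_j)^{-1}\bm Q^\Hh,\qquad v=\tfrac1j\tr\,\bm G,\qquad\bar v=\E v,\qquad\bar\rho=1/\bar v-\gamma\in[0,\bar d].
\]
A function of a Haar unitary matrix that is $l$-Lipschitz in the Hilbert--Schmidt norm deviates from its mean by more than $u$ with probability at most $2e^{-Nu^2/(12l^2)}$ \cite{MM}. The function $v$ has $l\le2\bar d/\sqrt j$. Hence
\begin{equation}\label{eq:conc}
\E|v-\bar v|\le CN^{-1/2},\qquad\Pr(|v-\bar v|>N^{-1/2})\le2e^{-cj}.
\end{equation}

For skew-Hermitian $\bm X$, the law of $\bm Q$ is invariant under $\bm Q\mapsto e^{u\bm X}\bm Q$. Differentiating $\E\bm G$ at $u=0$ gives
\[
\E\{(\bm I-\bm G\bm D)\bm X\bm G-\bm G\bm X(\bm I-\bm D\bm G)\}=\bm0 .
\]
By linearity this holds for every $\bm X$. Take for $\bm X$ the matrix unit at position $(i,k)$, read off row $i$, and sum over $i$. Since $\tr(\bm G\bm D)=j(1-\gamma v)$, the result is
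\[
\E\big\{[(1-s)\bm I+sv(\gamma\bm I+\bm D)]\bm G\big\}=s\bar v\bm I .
\]
At $v=\bar v$, the matrix in square brackets equals $\bm Z=\bm I+s\bar v(\bm D-\bar\rho\bm I)\succeq c\bm I$. Multiply by $(\bm D-\bar\rho\bm I)\bm Z^{-1}$ and take $\frac1j\tr$. Because $\bm G$ has rank $j$ and norm at most one, the left side becomes
\[
\tfrac1j\E\,\tr\big((\bm D-\bar\rho\bm I)\bm G\big)+O(\E|v-\bar v|)=1-(\gamma+\bar\rho)\bar v+O(N^{-1/2})=O(N^{-1/2}).
\]
The right side becomes the integral in \eqref{eq:Gam} for the law $\mu_N$ at $\rho=\bar\rho$. The $\rho$-derivative of that integral is at most $-c$, so $\bar\rho=\Gamma_{\mu_N,s}(\gamma)+O(N^{-1/2})$.

Now $\Gamma_{\nu,1}(\gamma)=1/v-\gamma$. Apply \eqref{eq:conc} on a grid of $N$ values of $\gamma$. Except with probability $2Ne^{-cj}$,
\[
\sup_\rho|F_{\nu,1}(\rho)-F_{\mu_N,s}(\rho)|\le CN^{-1/2}.
\]
Both maps have bounded second derivatives, so their first derivatives then differ by $O(N^{-1/4})$. Since $F_{\mu_N,s}$ is $2\delta$-stable, $F_{\nu,1}$ is $\delta$-stable. By \eqref{eq:near}, its fixed point is $\rho_s+O(N^{-1/2})$.

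Lemma \ref{le:step} in dimension $j$ gives $\hat\rho\ge\rho_s-Cj^{-1/2}\ge\rho^{(j)}+1/j$. Also $\rho^{(j)}>0$, since $\rho_s\ge c$. Apply Lemma \ref{le:dom} conditionally on $\nu$, and note that $2Ne^{-cj}\le e^{-\frac12\log^2j}$ for $j\ge\sqrt N$. This proves the lemma.

\section{Proof of the Upper Bound in Theorem \ref{th:area}}\label{ap:conv}

Let $P$ be the law of $(\bm V,\bm y')$ in \eqref{eq:spec}. Let $P_0$ be the law under which $\bm y'\sim\CN(\bm0,\bm I+\bm D)$ is independent of $\bm V$. Since $\E|y_i'|^2=1+d_i$ under $P$,
\begin{equation}\label{eq:kl}
NC_N=\log\det(\bm I+\bm D)-D_{\rm KL}(P\|P_0).
\end{equation}
We bound the divergence from below by using OAMP as a test between $P$ and $P_0$.

Run \eqref{eq:alg} on $(\bm V,\bm y')$. Put $c_t=v_{t-1}/v_t$ and $\bm o_t'=\bm o_t+N^{-1}\sqrt{c_t}\,\bm\xi_t$, in the coordinates of Appendix \ref{ap:couple}, with independent standard Gaussian $\bm\xi_t$. Let $p(\cdot|\bm y')$ be the ideal conditional density of $(\bm o_1,\dots,\bm o_T)$ given $\bm y'$. Its conditional entropy is
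\[
\mathsf h=NT\log(\pi e)+NI_X(\hat\rho)+\sum_i\log\frac{\hat\gamma+d_i}{1+d_i}.
\]
Let $\mathcal E$ be the event that the algorithm does not abort, that $\|\bm\xi_t\|\le2\sqrt N$ for all $t$, and that
\begin{equation}\label{eq:typ}
-\log p(\bm o_1',\dots,\bm o_T'|\bm y')\le\mathsf h+B_N\sqrt N .
\end{equation}

\emph{Under $P$.} The function $-\log p$ is a sum over coordinates of terms with quadratic growth and with gradients of linear growth. It is thus an admissible sum with unit weights. By \eqref{eq:transfer} and \eqref{eq:final}, $P(\mathcal E)\ge1-N^{-2}$ if the constant in $B_N$ in \eqref{eq:typ} is large enough.

\emph{Under $P_0$.} Given $\bm y'$ and the earlier steps, $\bm g_t/\sqrt{Nc_t}$ is uniform on the unit sphere of $\mathcal W_{t-1}^\perp$. On $\mathcal E$ we have $\|\bm o_t'-a_t\bm m_{t-1}\|^2\ge c_t(N-4)$. By Lemma \ref{le:sphere} with $\bm\zeta=\bm0$ and $\tau=1$, the conditional density of $\bm o_t'$ at such points is at most $e^K(\pi ec_t)^{-N}$. For each $\bm y'$, the set defined by \eqref{eq:typ} has volume at most $\exp(\mathsf h+B_N\sqrt N)$. Since $\prod_tc_t=1/v_T=\hat\rho+\hat\gamma$, we obtain
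\[
\log\frac1{P_0(\mathcal E)}\ge\log\det(\bm I+\bm D)-N\Big[I_X(\hat\rho)+\frac1N\sum_i\log\frac{\hat\gamma+d_i}{\hat\gamma+\hat\rho}\Big]-2B_N\sqrt N .
\]
By Lemma \ref{le:step} and \eqref{eq:rep}, the quantity in square brackets is $\Rep+O(N^{-1/2})$.

Finally, data processing gives $D_{\rm KL}(P\|P_0)\ge P(\mathcal E)\log(1/P_0(\mathcal E))-\log2$. Substituting into \eqref{eq:kl} and enlarging the constant in $B_N$ yields $C_N\le\Rep+B_NN^{-1/2}$.

\end{document}
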